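\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Exact Privacy Guarantees for\\ the Sparsified Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The sparsified Gaussian mechanism saves communication in private federated learning by keeping each coordinate of a client's vector with probability $p$. Under $\ell_2$ and $\ell_\infty$ clipping, its best known guarantees go through R\'enyi divergences of integer order (Xiao et al., CCS'23; Chen et al., ICML'24). We determine (a) its \emph{exact $(\epsilon,\delta)$ curve} above an explicit threshold on $\epsilon$, which is negative in a wide range of strong compression, and (b) its \emph{exact R\'enyi privacy at every real order}, for all parameters and under adaptive composition. In both cases the worst input is the sparsest vector of full norm that clipping allows. We also show that (a) is false without a threshold.
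The proofs combine (c) a \emph{majorization inequality} for privacy curves, (d) a \emph{monotonicity property} of the density of the privacy loss, and (e) a comparison of the \emph{two directions} of the privacy loss, valid for every Gaussian location mixture.
\end{abstract}

\section{Introduction}

\subsection{Background: Sparsified Private Aggregation}
In private federated learning, a server adds up vectors $x^{(1)},\ldots,x^{(n)}\in\R^d$ held by clients and releases the sum with Gaussian noise. When $d$ is large, each client may send only a random fraction $p$ of its coordinates. The release is then
\begin{align}\label{eq:mech}
\M(x^{(1)},\ldots,x^{(n)})=\sum_{j=1}^n \xi^{(j)}\odot x^{(j)}+\sigma G ,
\end{align}
where the masks $\xi^{(j)}$ have independent $\mathrm{Bern}(p)$ entries, $\odot$ is the entrywise product, and $G$ is standard Gaussian. This is the \emph{sparsified Gaussian mechanism}.

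If the masks are kept secret, they amplify privacy. Chen et al.~\cite{chen23} used this effect to attain the optimal order of the tradeoff between privacy, accuracy and communication. The amplification is strongest for vectors whose mass is spread over many coordinates, so inputs are clipped twice:
\begin{align}\label{eq:clip}
\|x\|_2\leqslant\Delta_2,\qquad \|x\|_\infty\leqslant\Delta_\infty,\qquad k\triangleq\Delta_2^2/\Delta_\infty^2\in[1,d].
\end{align}
Xiao et al.~\cite{xiao23} and Chen et al.~\cite{chen24} showed that, at \emph{integer} orders, the R\'enyi divergence~\cite{mironov17} of this mechanism is at most $k$ times that of a single coordinate of size $\Delta_\infty$.

\subsection{Motivation: Which Input Leaks the Most?}
Privacy is reported as a pair $(\epsilon,\delta)$, and converting a R\'enyi bound into such a pair is lossy. For DP-SGD~\cite{abadi16} this loss is now avoided. One identifies a worst-case pair of output distributions~\cite{zhu22} and computes its $(\epsilon,\delta)$ curve numerically~\cite{gopi21,koskela20}.

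For the sparsified mechanism the first step has remained open. The curve depends on all $d$ coordinates of the input, and it has to be maximized over the body \eqref{eq:clip}. R\'enyi divergences add up over coordinates, and at integer orders each summand has a binomial expansion. The $(\epsilon,\delta)$ curve has neither property. The usual remedy is to realize every input as a post-processing of the worst one, but this provably fails for the natural candidate (Remark~\ref{rem:nodom}). We identify the worst input by a direct comparison instead.

\subsection{Contributions}

\subsubsection{Exact Privacy Curve}
Suppose for simplicity that $k$ is an integer. Theorem~\ref{thm:main} shows that, above an explicit threshold on $\epsilon$, the mechanism has exactly the privacy curve of $k$ steps of DP-SGD with sampling rate $p$ and noise multiplier $\sigma/\Delta_\infty$. Neither the curve nor the threshold depends on $d$. For example, if $p\leqslant1/30$ and $\sigma^2\geqslant10\Delta_\infty^2$, the identity holds for all $\epsilon\geqslant15p$. If also $\sigma^2\leqslant p\Delta_2^2/30$, it holds for all $\epsilon\geqslant0$.

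For small $p$, the threshold stays below $0.58$ as long as $\Delta_\infty^2/\sigma^2$ is at most a small multiple of $\log(1/p)$. This range is optimal up to a constant factor (Proposition~\ref{prop:fail}). Below the threshold we do not determine the curve.

\subsubsection{Exact R\'enyi Privacy}
With no restriction on the parameters, the same input maximizes every integral of the privacy curve against a nonnegative nondecreasing weight, also over adaptive rounds (Theorem~\ref{thm:int}). This gives the exact R\'enyi privacy at all real orders $\alpha>1$.

\subsubsection{Techniques of Further Interest}
Three ingredients may be useful elsewhere.

\paragraph{Majorization for privacy curves.}
We move squared mass from a smaller coordinate to a larger one and write the resulting change as a mixture of integrals along rays in the plane. On each ray, the negative part can be matched to the positive part explicitly.

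\paragraph{Monotone density of the privacy loss.}
The other $d-2$ coordinates enter only through the density of their privacy loss. That loss is a convex function of a Gaussian vector, so its density decreases to the right of its mean. We need no normal approximation, and therefore incur no error terms.

\paragraph{Comparison of the two directions.}
For every Gaussian location mixture, the privacy curve of the mixture against the Gaussian lies above the reverse curve at all $\epsilon\geqslant0$. For compositions of the Poisson-subsampled Gaussian mechanism, this inequality was conjectured by Lebeda et al.~\cite{lebeda25}.

\subsection{Related Work}

\subsubsection{Privacy from Sparsification}
The closest results are those of~\cite{xiao23,chen24} described above, and the candidate for the worst input comes from them. The analysis in~\cite{chen23} treats the $\ell_\infty$ constraint and reduces the $\ell_2$ constraint to it, at the cost of a constant factor. Amplification from randomly partitioning a model is studied in~\cite{dong25}, again through R\'enyi divergences.

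\subsubsection{Tight Privacy Accounting}
Exact curves are known for the Gaussian mechanism~\cite{balle18} and for subsampling of whole records~\cite{bbg18}. They are composed by means of trade-off functions~\cite{drs22} or dominating pairs~\cite{zhu22}. Mironov et al.~\cite{mtz19} compared the two directions of the subsampled Gaussian mechanism in R\'enyi divergence. For general subsampled mechanisms under composition, neither direction dominates the other~\cite{lebeda25}.

\subsubsection{Extremal Weights}
Finding the extremal coefficients of a random sum by majorizing their squares, two coordinates at a time, is a technique of Eaton~\cite{eaton70}; see also~\cite{moa11}. Skorski et al.~\cite{skorski22} applied it to sparse sums with a prescribed ratio $\|x\|_\infty/\|x\|_2$. These works compare moments and other convex test functions. Here the sum is nonlinear in the coefficients, and we need a comparison at each individual $\epsilon$.

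\subsubsection{Convex Functions of Gaussian Vectors}
We rely on Ehrhard's inequality~\cite{ehrhard83}. Its consequences in Lemma~\ref{lem:ehr} are known; the comparison of median and mean is due to Kwapie\'n~\cite{kwapien94}. The crossing argument for Lemma~\ref{lem:dir} is a one-dimensional form of Caffarelli's contraction theorem~\cite{caffarelli00}.

\section{Exact Guarantees for the Sparsified Gaussian Mechanism}

This section states the lemmas and the main results. All of them are proved in the appendix.

\subsection{Preliminaries \& Notation}
We write $\Phi$ for the standard normal distribution function and $y_+=\max(y,0)$. For distributions $P,Q$ and $\epsilon\in\R$, the \emph{hockey-stick divergence} is
\[
H_\epsilon(P\|Q)=\sup_S\,\bigl(P(S)-e^\epsilon Q(S)\bigr).
\]
It does not increase under post-processing. If $L=\log(\mathrm{d}P/\mathrm{d}Q)$ is the \emph{privacy loss}, then $H_\epsilon(P\|Q)=\E_Q(e^L-e^\epsilon)_+=\E_P(1-e^{\epsilon-L})_+$. The \emph{R\'enyi divergence} of order $\alpha>1$ is $\frac1{\alpha-1}\log\E_Qe^{\alpha L}$, and Fubini's theorem gives
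\begin{align}\label{eq:renyi}
\E_Qe^{\alpha L}=\alpha(\alpha-1)\int_\R e^{(\alpha-1)\epsilon}H_\epsilon(P\|Q)\dd\epsilon .
\end{align}
Two datasets are \emph{neighbors} if one arises from the other by adding one vector. The \emph{privacy curve} $\delta_\M(\epsilon)$ is the supremum of $H_\epsilon$ between the output distributions, over ordered pairs of neighbors. It is the least $\delta$ for which $\M$ is $(\epsilon,\delta)$-differentially private.

\subsection{Construction of the Mechanism}\label{sec:constr}

\noindent\fbox{\parbox{0.97\linewidth}{
\begin{itemize}
\item[(1)] Fix $p\in(0,1)$ and $\sigma>0$. Every client holds a vector satisfying \eqref{eq:clip}.
\item[(2)] Every client keeps each coordinate independently with probability $p$.
\item[(3)] The noisy sum \eqref{eq:mech} is released. The masks are not released.
\end{itemize}}}

\medskip\noindent
Throughout, $q=1-p$ and
\[
\kappa=\frac{\Delta_\infty^2}{\sigma^2},\quad \tau=\frac{\Delta_2^2}{\sigma^2}=k\kappa,\quad
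\ell(z)=\log(q+pe^z),\quad w(z)=\ell'(z)=\frac{pe^z}{q+pe^z}.
\]
The function $\ell$ is convex and increasing, with $\ell(0)=0$, $w(0)=p$ and $w'=w(1-w)$.

The clients common to two neighbors contribute an independent summand, which is a post-processing. Hence it suffices to compare a single vector $x$ with the empty dataset. Put $t_i=x_i^2/\sigma^2$, so that $t$ ranges over $\T=\{t\in[0,\kappa]^d:\sum_it_i\leqslant\tau\}$. After scaling and changing signs, the two output distributions are
\[
P_t=\bigotimes_{i=1}^d\bigl(q\,\mathcal N(0,1)+p\,\mathcal N(\sqrt{t_i},1)\bigr),\qquad Q=\mathcal N(0,I_d).
\]
With $\delta_t(\epsilon)=H_\epsilon(P_t\|Q)$ and $\bar\delta_t(\epsilon)=H_\epsilon(Q\|P_t)$, we obtain
\begin{align}\label{eq:reduction}
\delta_\M(\epsilon)=\sup_{t\in\T}\,\max\{\delta_t(\epsilon),\bar\delta_t(\epsilon)\}.
\end{align}
At an output $o\in\R^d$, the privacy loss of $(P_t,Q)$ is
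\[
L_t=\sum_i\ell(Z_i),\qquad Z_i=\sqrt{t_i}\,o_i-t_i/2 .
\]
Under $Q$, the $Z_i$ are independent with law $\mathcal N(-t_i/2,t_i)$. Under $P_t$ and given the mask $\xi$, they are independent with law $\mathcal N((\xi_i-\frac12)t_i,t_i)$. Expectations without a subscript are under $Q$. The candidate for the worst input is
\[
t^*=(\underbrace{\kappa,\ldots,\kappa}_{\lfloor k\rfloor},\ \tau-\lfloor k\rfloor\kappa,\ 0,\ldots,0),\qquad P_*\triangleq P_{t^*},\qquad \delta_*\triangleq\delta_{t^*},
\]
where the remainder entry is omitted if $k$ is an integer.

\subsection{Key Techniques for the Analysis}

\subsubsection{Reduction to Two Coordinates}
The effect of moving mass from $t_2$ to $t_1$ is measured by the functional
\[
D(\Psi)\triangleq\E\Bigl[\bigl(w(Z_1)^2-w(Z_2)^2\bigr)\,\Psi\bigl(\ell(Z_1)+\ell(Z_2)\bigr)\Bigr].
\]
We write $L'=\sum_{i\geqslant3}\ell(Z_i)$ for the loss of the remaining coordinates.

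\begin{lemma}\label{lem:transfer}
Let $g\geqslant0$ be bounded, continuous, and zero on a left half-line. Suppose that
\[
D(\Psi)\geqslant0\qquad\text{for}\qquad \Psi(y)=\E\bigl[e^{y+L'}g(y+L')\bigr]
\]
whenever $t\in\T$, $\sum_it_i=\tau$ and $t_1>t_2>0$. Then $\int g\,\delta_t\leqslant\int g\,\delta_*$ for all $t\in\T$.
\end{lemma}

\subsubsection{The Two-Coordinate Inequality}
To compare curves at a single $\epsilon$, we take for $g$ a narrow bump. Then $\Psi$ is monotone only up to some point, and the next lemma is designed for this situation. Put
\[
R_0=\sqrt{5\kappa}+\sqrt2\,\kappa .
\]
For $\theta\in\{0,1\}$, call a number $R>R_0$ \emph{$\theta$-admissible} if
\begin{align}\label{eq:adm}
q\,\gamma\,\kappa\,\bigl(e^{(R-R_0)^2/(2\kappa)}-1\bigr)\geqslant6(2+R),\qquad \gamma\triangleq1-(3-2\theta)\,w(R).
\end{align}
Every sufficiently large $R$ is $1$-admissible, because $1-w(R)\geqslant qe^{-R}$.

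\begin{lemma}\label{lem:two}
Let $\kappa\geqslant t_1>t_2>0$, let $\psi\geqslant0$ be bounded and measurable, and let $\Psi(y)=e^{\theta y}\psi(y)$ with $\theta\in\{0,1\}$. Then $D(\Psi)\geqslant0$ in each of the following cases:
\begin{itemize}
\item[(i)] $\theta=1$ and $\psi$ is nondecreasing on $\R$;
\item[(ii)] $\psi$ is nondecreasing on $(-\infty,2\ell(R)]$ for some $\theta$-admissible $R$.
\end{itemize}
\end{lemma}

\subsubsection{Convexity of the Privacy Loss}
The loss $L_t$ is a convex real-analytic function of the output. We use this twice, first to obtain the monotonicity required in Lemma~\ref{lem:two}(ii).

\begin{lemma}\label{lem:ehr}
Let $f:\R^d\to\R$ be convex, real-analytic and nonconstant, and let $G$ be standard Gaussian. Then $f(G)$ has the law of $\tilde f(G_1)$ for a convex, strictly increasing $\tilde f:\R\to\R$. If $f(G)$ is integrable, it has a density that is nonincreasing on $[\E f(G),\infty)$.
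\end{lemma}

The second use removes the reverse direction from \eqref{eq:reduction}.

\begin{lemma}\label{lem:dir}
Let $Q=\mathcal N(0,I_d)$, and let $P$ be a probability measure such that $\log(\mathrm dP/\mathrm dQ)$ is convex and real-analytic. Then $H_\epsilon(Q\|P)\leqslant H_\epsilon(P\|Q)$ for all $\epsilon\geqslant0$.
\end{lemma}

\begin{remark}
The hypothesis holds for every mixture of translates of $Q$, since the loss then has the form $o\mapsto\log\int e^{\langle m,o\rangle-\|m\|^2/2}\,\nu(\mathrm dm)$. Taking $P=P_t$ with equal coordinates gives the inequality conjectured in~\cite{lebeda25}.
\end{remark}

\subsection{Exact Privacy Bounds}

Our main result uses the explicit radius
\[
R_\kappa\triangleq\sqrt{5\kappa}+\sqrt2\,\kappa+\sqrt{2\kappa\log(200+200/\kappa)} .
\]
It increases with $\kappa$, tends to $0$ as $\kappa\to0$, and is at most $5\kappa+3$ (see Appendix~\ref{app:main}).

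\begin{theorem}[Privacy Curve]\label{thm:main}
We have $\delta_\M(\epsilon)=\delta_*(\epsilon)$ for all $\epsilon\geqslant\max(\epsilon_0,0)$, where $\epsilon_0$ may be chosen as follows.
\begin{itemize}
\item[(a)] If $w(R_\kappa)\leqslant1/4$, then $\epsilon_0=2\ell(R_\kappa)-\frac12p^2(\tau-2\kappa)_+$. This is less than $0.58$.
\item[(b)] For arbitrary parameters, $\epsilon_0=2\ell(R)+k\,\ell(\kappa)$ with any $1$-admissible $R$.
\end{itemize}
\end{theorem}

\begin{corollary}[Strong Compression]\label{cor:simple}
Let $p\leqslant1/30$ and $\kappa\leqslant1/10$. Then $\delta_\M(\epsilon)=\delta_*(\epsilon)$ for all $\epsilon\geqslant15p$. If also $p\tau\geqslant30$, this holds for all $\epsilon\geqslant0$.
\end{corollary}

After integration in $\epsilon$, no threshold is needed.

\begin{theorem}[Integrated Curve and R\'enyi Privacy]\label{thm:int}
Run $\M$ for $T$ rounds with fresh randomness, on inputs that may depend on earlier outputs. Let $U,V$ be the laws of the transcript with and without one client, in either order. For every nondecreasing $g\geqslant0$,
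\[
\int_\R g(\epsilon)\,H_\epsilon(U\|V)\dd\epsilon\leqslant\int_\R g(\epsilon)\,H_\epsilon\bigl(P_*^{\otimes T}\|Q^{\otimes T}\bigr)\dd\epsilon ,
\]
and equality is attained. In particular, for every real $\alpha>1$, the worst-case R\'enyi divergence equals $T\bigl(\lfloor k\rfloor A_\alpha(\kappa)+A_\alpha(\tau-\lfloor k\rfloor\kappa)\bigr)$, where
\[
A_\alpha(s)=\frac1{\alpha-1}\log\E\bigl(q+pe^{\sqrt s\,G_1-s/2}\bigr)^\alpha .
\]
\end{theorem}

\subsection{Discussion}

The condition of Theorem~\ref{thm:main}(a) holds whenever $5\kappa+3\leqslant\log\frac1{4p}$. A restriction of this order cannot be avoided, even at arbitrarily small $\delta$.

\begin{proposition}\label{prop:fail}
There is an absolute constant $C$ with the following property. If $p\leqslant1/2$, $k=2$, $d\geqslant3$ and $\kappa\geqslant C\log(1/p)$, then at $\epsilon=7\kappa/12$ we have $\delta_*(\epsilon)\leqslant1.1\,p^2$ and $\delta_\M(\epsilon)\geqslant1.8\,p^2$.
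\end{proposition}

\begin{remark}[The Worst Input Is Not a Dominating Pair]\label{rem:nodom}
If $t$ has $j$ nonzero entries, the essential infimum of $L_t$ is $j\log q$. So $\delta_t(\epsilon)$ takes its least possible value $1-e^\epsilon$ exactly when $\epsilon\leqslant j\log q$. For $d>\lceil k\rceil$, a vector with full support therefore has $\delta_t>\delta_*$ on the interval $(d\log q,\lceil k\rceil\log q]$. Thus $(P_t,Q)$ is not a post-processing of $(P_*,Q)$.
\end{remark}

\begin{remark}[Use in Accounting]
When $\epsilon_0\leqslant0$, Theorem~\ref{thm:main} determines the whole symmetric trade-off function of one round. This function can be composed over adaptive rounds by~\cite{drs22}. By Remark~\ref{rem:nodom}, composing the unsymmetrized pair $(P_*,Q)$ is justified only in the integrated sense of Theorem~\ref{thm:int}. Appendix~\ref{app:stream} extends the results to correlated noise.
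\end{remark}

\begin{remark}[Comparison to State-of-the-Art]
For integer $\alpha$ and $k$, Theorem~\ref{thm:int} recovers the bound of~\cite{xiao23,chen24}. Their results do not imply Theorem~\ref{thm:main}: they hold for all parameters, including those of Proposition~\ref{prop:fail}. Since $\delta_*$ is attained by an actual input, no analysis can improve on Theorem~\ref{thm:main} within its range.
\end{remark}

\section{Numerical Illustration}
The numbers in this section are evaluations of closed formulas; we report no experiments. Dividing \eqref{eq:mech} by $p$ gives an unbiased estimate with noise level $\sigma/p$. It is therefore natural to hold $\mu=p\Delta_2/\sigma$ fixed as $p$ varies, so that $\kappa=\mu^2/(kp^2)$.

\medskip\noindent\textbf{Range of exactness.}
Table~\ref{tab:range} takes $\mu=1$ and $k=10^5$. This is the order of $k$ for a randomly rotated vector with a few million coordinates. For compression factors from $10$ to $100$, the threshold in each row is negative, so the entire curve is determined.

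\begin{table}[h]
\centering
\setlength{\tabcolsep}{10pt}
\begin{tabular}{ccccc}
\toprule
$p$ & $\kappa$ & $R_\kappa$ & $w(R_\kappa)$ & $\epsilon_0$\\
\midrule
0.10 & 0.001 & 0.23 & 0.12 & $-0.45$\\
0.05 & 0.004 & 0.44 & 0.08 & $-0.45$\\
0.02 & 0.025 & 1.06 & 0.06 & $-0.43$\\
0.01 & 0.100 & 2.09 & 0.08 & $-0.36$\\
\bottomrule
\end{tabular}
\medskip
\caption{The quantities of Theorem~\ref{thm:main}(a) for $\mu=1$ and $k=10^5$}
\label{tab:range}
\end{table}

\noindent\textbf{Size of the gain.}
As $k\to\infty$ with $p$ and $\mu$ fixed, $\delta_*$ tends to the Gaussian curve $\Phi(\frac\mu2-\frac\epsilon\mu)-e^\epsilon\Phi(-\frac\mu2-\frac\epsilon\mu)$, and the R\'enyi bound tends to $\alpha\mu^2/2$. For $\mu=1$ and $\delta=10^{-5}$, the former gives $\epsilon\approx4.38$. The latter, at the best integer order and with the conversion of~\cite{cks20}, gives $\epsilon\approx4.75$.

\section{Conclusions}
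Above an explicit threshold, the sparsified Gaussian mechanism has the privacy curve of its sparsest input of full norm, so existing numerical accountants compute its exact guarantee. The same input is extremal for all R\'enyi divergences, with no restriction on the parameters. The optimal threshold, the curve below it, and the exact pointwise curve of many adaptive rounds remain open.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:simple}}\label{app:main}
In case (a) let $\theta=0$, $R=R_\kappa$ and $m=-\frac12p^2(\tau-2\kappa)_+$. In case (b) let $\theta=1$ and $m=k\ell(\kappa)$. In both cases $\epsilon_0=2\ell(R)+m$.

\paragraph{Admissibility in case (a).}
Put $h=R_\kappa-R_0$. Then $h^2\leqslant2\kappa\log200+2\leqslant11\kappa+2$, so $h\leqslant(h^2+9)/6\leqslant2\kappa+2$. Together with $\sqrt{5\kappa}\leqslant1+\frac54\kappa$, this gives $R_\kappa\leqslant5\kappa+3$. Since $p\leqslant w(R)\leqslant\frac14$, we have $q\gamma\geqslant\frac3{16}$. The left side of \eqref{eq:adm} is therefore at least
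\[
\tfrac3{16}(199\kappa+200)\geqslant30(\kappa+1)\geqslant6(2+R).
\]
Also $e^{\ell(R)}=q/(1-w(R))\leqslant\frac43$, so $\epsilon_0\leqslant2\log\frac43<0.58$.

\paragraph{The remaining coordinates.}
Let $t\in\T$ with $\sum_it_i=\tau$, and suppose that $t_i>0$ for some $i\geqslant3$. We claim that $L'$ has a density $r$ which is nonincreasing on $[m,\infty)$, under $Q$ in case (a) and under $P_t$ in case (b).

In case (a), let $Z(s)\sim\mathcal N(-s/2,s)$. Lemma~\ref{lem:two}(ii) with $\psi=1$, $t_1=s$ and $t_2\to0$ shows that $\E w(Z(s))^2\geqslant p^2$ for $s\leqslant\kappa$. By the heat equation,
\[
\frac{\mathrm d}{\mathrm ds}\E\ell(Z(s))=\tfrac12\E(\ell''-\ell')(Z(s))=-\tfrac12\E w(Z(s))^2\leqslant-\tfrac12p^2 .
\]
Hence $\E L'\leqslant-\frac12p^2\sum_{i\geqslant3}t_i\leqslant m$, and Lemma~\ref{lem:ehr} gives the claim.

In case (b), condition on the mask. Then $L'$ is a convex function of a standard Gaussian vector, and $e^{Z_i}$ has mean $1$ or $e^{t_i}$. By Jensen's inequality and the convexity of $\ell$, the conditional mean of $L'$ is at most $\sum_i\ell(t_i)\leqslant\sum_i(t_i/\kappa)\ell(\kappa)=m$. By Lemma~\ref{lem:ehr}, each conditional density is nonincreasing on $[m,\infty)$, and so is their mixture.

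\paragraph{Comparison of the curves.}
Let $g\geqslant0$ be continuous with compact support in $(\epsilon_0,\infty)$. The function $\Psi$ of Lemma~\ref{lem:transfer} equals $e^{\theta y}\psi(y)$, where
\[
\psi(y)=\int e^{(1-\theta)s}g(s)\,r(s-y)\dd s .
\]
For $\theta=1$ we used that $e^{L'}$ is the density of $P_t$ with respect to $Q$ on the coordinates $i\geqslant3$. The function $\psi$ is bounded and nonnegative. If $y\leqslant2\ell(R)$ and $g(s)>0$, then $s-y>m$. So $\psi$ is nondecreasing on $(-\infty,2\ell(R)]$.

If instead $t_i=0$ for all $i\geqslant3$, then $L'=0$ and $\tau\leqslant2\kappa$. Thus $m\geqslant0$, and $\psi(y)=e^{(1-\theta)y}g(y)$ vanishes on $(-\infty,2\ell(R)]$.

In either case Lemma~\ref{lem:two}(ii) verifies the hypothesis of Lemma~\ref{lem:transfer}. Therefore $\int g\,\delta_t\leqslant\int g\,\delta_*$ for all $t\in\T$. The curves are continuous and $g$ was arbitrary, so $\delta_t\leqslant\delta_*$ on $[\epsilon_0,\infty)$. Lemma~\ref{lem:dir} gives $\bar\delta_t\leqslant\delta_t$ on $[0,\infty)$. Since $t^*\in\T$, the theorem follows from \eqref{eq:reduction}.

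\paragraph{The corollary.}
For $\kappa\leqslant1/10$ we have $R_\kappa\leqslant2.09$ and $e^{R_\kappa}\leqslant8.1$. With $p\leqslant1/30$, this gives $w(R_\kappa)\leqslant8.1/37.1<1/4$ and $2\ell(R_\kappa)\leqslant14.2\,p$. If $p\tau\geqslant30$, then $\frac12p^2(\tau-2\kappa)\geqslant15p-p^2\kappa\geqslant14.2\,p$, so $\epsilon_0\leqslant0$. \qed

\subsection{Proof of Theorem~\ref{thm:int}}
By monotone convergence, we may assume that $g$ is bounded.

\paragraph{One round.}
Suppose first that $g$ is also continuous and zero on a left half-line. In Lemma~\ref{lem:transfer} we have $\Psi(y)=e^y\psi(y)$, where $\psi(y)=\E[e^{L'}g(y+L')]$ is bounded and nondecreasing. Lemma~\ref{lem:two}(i) gives $\int g\,\delta_t\leqslant\int g\,\delta_*$. Every nondecreasing $g\geqslant0$ is almost everywhere an increasing limit of such functions, so the inequality holds in general.

For the reverse direction, put $\Gamma=\delta_t-\bar\delta_t$. The identity $H_{-\epsilon}(P\|Q)=1-e^{-\epsilon}+e^{-\epsilon}H_\epsilon(Q\|P)$ gives $\Gamma(-\epsilon)=-e^{-\epsilon}\Gamma(\epsilon)$. By Lemma~\ref{lem:dir}, for $\epsilon\geqslant0$,
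\[
g(\epsilon)\Gamma(\epsilon)+g(-\epsilon)\Gamma(-\epsilon)=\Gamma(\epsilon)\bigl(g(\epsilon)-e^{-\epsilon}g(-\epsilon)\bigr)\geqslant0 .
\]
Hence $\int g\,\bar\delta_t\leqslant\int g\,\delta_t$. With the post-processing step of Section~\ref{sec:constr}, this proves the case $T=1$.

\paragraph{Several rounds.}
Let $U',V'$ be the laws of the first $T-1$ outputs, with privacy loss $\Lambda$. Let $\delta^{\mathrm{last}}$ be the curve of the last round given those outputs. Then $H_\epsilon(U\|V)=\E_{U'}\delta^{\mathrm{last}}(\epsilon-\Lambda)$. Applying the one-round bound to $g(\cdot+\Lambda)$ gives
\[
\int g(\epsilon)H_\epsilon(U\|V)\dd\epsilon\leqslant\int g(\epsilon)H_\epsilon(U'\otimes P_*\|V'\otimes Q)\dd\epsilon=\int\tilde g(\epsilon)H_\epsilon(U'\|V')\dd\epsilon,
\]
where $\tilde g(\epsilon)=\E_{P_*}g(\epsilon+L_{t^*})$ is again bounded, nonnegative and nondecreasing. Induction on $T$ proves the inequality. A single client who uses $t^*$ in every round attains equality. The R\'enyi formula follows from \eqref{eq:renyi} and independence. \qed

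\subsection{Proof of Lemma~\ref{lem:transfer}}
Let $\phi(M)=\int g(\epsilon)(M-e^\epsilon)_+\dd\epsilon$ and $J(t)=\int g\,\delta_t=\E\phi(e^{L_t})$. Then $\phi''(M)=g(\log M)/M$. The function $M(z)=\prod_i(q+pe^{z_i})$ satisfies $\partial_iM=\partial_i^2M=w(z_i)M$, so
\[
(\partial_i^2-\partial_i)\,\phi(M)=w(z_i)^2\,M\,g(\log M).
\]
The function $\phi(M(z))$ and its first two derivatives grow at most exponentially. Hence $J$ is continuous, and the heat equation gives
\[
\frac{\partial J}{\partial t_i}=\frac12\E\bigl[w(Z_i)^2e^{L_t}g(L_t)\bigr]\geqslant0,\qquad
\frac{\partial J}{\partial t_1}-\frac{\partial J}{\partial t_2}=\frac12D(\Psi).
\]
Start from $t\in\T$, and raise its coordinates within $[0,\kappa]$ until they sum to $\tau$. This is possible because $k\leqslant d$, and it does not decrease $J$. While two coordinates $t_i\geqslant t_j$ lie in $(0,\kappa)$, move mass from $t_j$ to $t_i$ until one of them reaches an endpoint. By the hypothesis and the symmetry of $J$, this does not decrease $J$ either. Each move reduces the number of coordinates in $(0,\kappa)$, so the process ends at a permutation of $t^*$. \qed

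\subsection{Proof of Lemma~\ref{lem:two}}

\paragraph{Step 1: decomposition into rays.}
Write $z_1=u+v$, $z_2=u-v$, $w_i=w(z_i)$ and $\lambda(u,v)=\ell(z_1)+\ell(z_2)$. The function $\lambda$ is convex, $\lambda(0,0)=0$, and
\begin{align}
\partial_u\lambda&=w_1+w_2=2pe^{u-\lambda}(q\cosh v+pe^u),\label{eq:du}\\
\partial_v\lambda&=w_1-w_2=2pe^{u-\lambda}\,q\sinh v.\label{eq:dv}
\end{align}
The density of $(Z_1,Z_2)$ is proportional to $e^{-u}\exp(-\frac{z_1^2}{2t_1}-\frac{z_2^2}{2t_2})$. By \eqref{eq:dv},
\[
(w_1^2-w_2^2)\,e^{-u}e^{\theta\lambda}=2pq\,F(u,v),\qquad F\triangleq(w_1+w_2)\,e^{(\theta-1)\lambda}\sinh v .
\]
Exchanging $z_1$ and $z_2$ preserves $\lambda$ and changes the sign of $F$. So $D(\Psi)$ is a positive multiple of
\[
\int_0^\infty\!\!\int_\R F\,\psi(\lambda)\,K\dd u\dd v,\qquad
K=e^{-\frac{z_1^2}{2t_1}-\frac{z_2^2}{2t_2}}-e^{-\frac{z_1^2}{2t_2}-\frac{z_2^2}{2t_1}} .
\]
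The kernel $K$ is odd in $u$. On the quadrant $u,v>0$, use polar coordinates $(u,v)=(a\rho,b\rho)$ with $a,b>0$ and $a^2+b^2=\frac12$. Then $z_1^2+z_2^2=\rho^2$ and $z_1^2>z_2^2$. Since $\kappa\geqslant t_1>t_2$, on each ray
\[
K=e^{-c_1\rho^2}-e^{-c_2\rho^2}=\int_{c_1}^{c_2}\rho^2e^{-c\rho^2}\dd c\qquad\text{with}\qquad c_2>c_1\geqslant\frac1{2\kappa}.
\]
The Jacobian contributes another factor $\rho$, and all integrals converge absolutely. It therefore suffices to prove, for fixed $a,b$ and $c\geqslant\frac1{2\kappa}$, that
\begin{align}\label{eq:ray}
\int_0^\infty W_+(\rho)\,\psi(\lambda_+(\rho))\dd\rho\geqslant\int_0^\infty W_-(\rho)\,\psi(\lambda_-(\rho))\dd\rho,
\end{align}
where $W_\pm(\rho)=\rho^3e^{-c\rho^2}F(\pm a\rho,b\rho)$ and $\lambda_\pm(\rho)=\lambda(\pm a\rho,b\rho)$.

We always have $\lambda_+>\lambda_-$. For $\theta=1$, the function $F$ increases in $u$, so $W_+\geqslant W_-$. This proves (i).

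\paragraph{Step 2: two claims that imply (ii).}
The function $\lambda_+$ increases strictly from $0$ to $\infty$. The function $\lambda_-$ is convex with $\lambda_-(0)=0$, so its derivative is positive wherever $\lambda_-$ is positive. Let $\nu_\pm$ be the image of the finite measure $W_\pm(\rho)\dd\rho$ under $\lambda_\pm$. Put $y_0=\lambda_+(R_0)$ and $y_1=\lambda_+(R)$, so that $0<y_0<y_1\leqslant2\ell(R)$. We prove:
\begin{itemize}
\item[(A)] $\nu_+\geqslant\nu_-$ as measures on $[y_0,\infty)$;
\item[(B)] $\nu_+([y,y_1])\geqslant\nu_-([y,y_1])$ for all $y\leqslant y_0$.
\end{itemize}
By (A), the inequality in (B) also holds for $y\in[y_0,y_1]$. On $(-\infty,y_1]$, the superlevel sets of $\psi$ are intervals ending at $y_1$. Integrating over the levels gives $\int_{(-\infty,y_1]}\psi\dd(\nu_+-\nu_-)\geqslant0$. On $(y_1,\infty)$, the same follows from (A) and $\psi\geqslant0$. Together these give \eqref{eq:ray}.

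Both claims use $\coth s\leqslant1+1/s$ for $s>0$, and the following consequence of the definition of $R_0$:
\begin{align}\label{eq:decay}
\frac5\rho+\sqrt2-\frac\rho\kappa\leqslant-\frac{\rho-R_0}\kappa\qquad(\rho\geqslant R_0).
\end{align}

\paragraph{Step 3: proof of (A).}
We compare the densities at a level $y\geqslant y_0$. If $\lambda_-$ does not take this value, there is nothing to prove. Otherwise $y=\lambda_+(\rho)=\lambda_-(\rho')$ for unique $\rho'>\rho\geqslant R_0$. Let $\beta$ and $\beta'$ be the values of
\[
\frac{w_1-w_2}{w_1+w_2}=\frac{q\sinh v}{q\cosh v+pe^u}
\]
at $X=(a\rho,b\rho)$ and $X'=(-a\rho',b\rho')$. This ratio increases in $v$ and decreases in $u$, so $\beta\leqslant\beta'$. By \eqref{eq:du} and \eqref{eq:dv}, the densities $W_+(\rho)/\lambda_+'(\rho)$ and $W_-(\rho')/\lambda_-'(\rho')$ are $e^{(\theta-1)y}$ times
\[
\frac{\rho^3e^{-c\rho^2}\sinh(b\rho)}{b\beta+a}\qquad\text{and}\qquad
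\frac{\rho'^3e^{-c\rho'^2}\sinh(b\rho')}{b\beta'-a},
\]
respectively. Convexity gives $\nabla\lambda(X')\cdot(X-X')\leqslant\lambda(X)-\lambda(X')=0$, that is, $a(\rho+\rho')\leqslant b\beta'(\rho'-\rho)$. Hence
\[
\rho\,(b\beta+a)\leqslant\rho\,(b\beta'+a)\leqslant\rho'(b\beta'-a).
\]
It remains to check that $s\mapsto s^4e^{-cs^2}\sinh(bs)$ is nonincreasing for $s\geqslant R_0$. Its logarithmic derivative is at most $5/s+b-s/\kappa$, which is nonpositive by \eqref{eq:decay}.

\paragraph{Step 4: proof of (B).}
Let $R'=\sup\{\rho:\lambda_-(\rho)\leqslant y_1\}\in(R,\infty]$, and let $\rho_y=\inf\{\rho>0:\lambda_+(\rho)\geqslant y\}\leqslant R_0$. Since $\lambda_-\leqslant\lambda_+$,
\begin{align}\label{eq:balance}
\nu_+([y,y_1])-\nu_-([y,y_1])\geqslant\int_{\rho_y}^R(W_+-W_-)\dd\rho-\int_R^{R'}W_-\dd\rho .
\end{align}
Put $h=R-R_0$. Condition \eqref{eq:adm} forces $\gamma>0$, so $p<\frac13$ if $\theta=0$. It also gives $e^{h^2/(2\kappa)}\geqslant6R/\kappa\geqslant6\sqrt2$. Hence $h^2\geqslant\kappa$ and $\kappa/h\leqslant R$.

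We first bound the first integral in \eqref{eq:balance} from below. On the half-disc $z_1^2+z_2^2\leqslant R^2$, $v>0$, we have $w_i\leqslant w(R)$, and therefore
\[
\partial_u\log F=\frac{w_1(1-w_1)+w_2(1-w_2)}{w_1+w_2}-(1-\theta)(w_1+w_2)\geqslant\gamma .
\]
Integrating from $u=-a\rho$ to $u=a\rho$ gives $W_+-W_-\geqslant2\gamma a\rho\,W_-$ on $(0,R]$.

Along the ray $(-a\rho,b\rho)$, the coordinate $z_1$ has slope $b-a$ and $z_2$ decreases. So $\log(w_1+w_2)$ has slope at most $(b-a)_+$. By convexity, $\lambda_-'\geqslant\lambda_-'(0)=-2pa$, so $(\theta-1)\lambda_-'\leqslant a$. Using \eqref{eq:decay}, for $\rho\geqslant R_0$,
\begin{align}\label{eq:Wdecay}
(\log W_-)'(\rho)\leqslant\frac4\rho+b+\max(a,b)-\frac\rho\kappa\leqslant-\frac{\rho-R_0}\kappa .
\end{align}
Thus $W_-(R_0+s)\geqslant W_-(R)\,e^{(h^2-s^2)/(2\kappa)}$ for $0\leqslant s\leqslant h$. By \eqref{eq:adm},
\begin{align}
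\int_{\rho_y}^R(W_+-W_-)\dd\rho&\geqslant2\gamma a\,W_-(R)\int_0^hs\,e^{(h^2-s^2)/(2\kappa)}\dd s\notag\\
&=2\gamma a\kappa\bigl(e^{h^2/(2\kappa)}-1\bigr)W_-(R)\geqslant\frac{12a(2+R)}q\,W_-(R).\label{eq:surplus}
\end{align}

For the second integral, \eqref{eq:Wdecay} gives $W_-(\rho)\leqslant W_-(R)e^{-h(\rho-R)/\kappa}$ when $\rho\geqslant R$. Hence
\[
\int_R^{R'}W_-\dd\rho\leqslant\zeta\,W_-(R),\qquad \zeta\triangleq\min(R'-R,\ \kappa/h)\leqslant R .
\]
In view of \eqref{eq:surplus}, it suffices to show that $\zeta\leqslant12a(2+R)/q$. This is clear if $a\geqslant\frac12$, so assume $a<\frac12<b$. Write
\[
e^\lambda=q^2+pe^N,\qquad N=u+\log(2q\cosh v+pe^u).
\]
We have $\partial_uN\leqslant2$ everywhere, and $\partial_vN\geqslant q\tanh v$ when $u\leqslant0\leqslant v$. Move from $(aR,bR)$ to $(-a(R+\zeta),b(R+\zeta))$, first in $u$ and then in $v$. Since $\lambda_-(R+\zeta)\leqslant y_1=\lambda_+(R)$, the total change of $N$ is nonpositive. Therefore
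\[
qb\zeta\tanh(bR)\leqslant2a(2R+\zeta)\leqslant6aR ,
\]
and so $\zeta\leqslant\frac{6a}{qb}\bigl(R+\frac1b\bigr)\leqslant12a(2+R)/q$. \qed

\subsection{Proof of Lemma~\ref{lem:ehr}}
Ehrhard's inequality~\cite{ehrhard83} states that, for nonempty closed convex sets $A,B\subset\R^d$ and $s\in(0,1)$,
\[
\Phi^{-1}\bigl(Q(sA+(1-s)B)\bigr)\geqslant s\,\Phi^{-1}(Q(A))+(1-s)\,\Phi^{-1}(Q(B)).
\]
Applied to the sublevel sets of $f$, it shows that $\eta(y)=\Phi^{-1}(\Pr[f(G)\leqslant y])$ is concave on $(\inf f,\infty)$. The level sets of a nonconstant analytic function are null, and a nonconstant convex function is continuous and unbounded above. So $\eta$ is an increasing bijection from $(\inf f,\infty)$ onto $\R$. Its inverse $\tilde f$ is convex, and $\tilde f(G_1)$ has the law of $f(G)$.

The distribution function $\Phi\circ\eta$ is absolutely continuous. It is concave where $\eta\geqslant0$, that is, on $[\tilde f(0),\infty)$. Finally, $\tilde f(0)\leqslant\E f(G)$ by Jensen's inequality. \qed

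\subsection{Proof of Lemma~\ref{lem:dir}}
If the loss is constant, then $P=Q$. Otherwise, note that both divergences depend only on the law of the loss under $Q$. By Lemma~\ref{lem:ehr}, we may assume that $d=1$ and that the loss $f$ is convex and increasing.

Let $B$ be the distribution function of $P$. Choose $z_0$ with $B(z_0)=\Phi(-z_0)$, and put $m=2z_0$. We claim that
\begin{align}\label{eq:cross}
B(z)\geqslant\Phi(z-m)\quad(z\leqslant z_0),\qquad B(z)\leqslant\Phi(z-m)\quad(z\geqslant z_0).
\end{align}
The difference $E(z)=B(z)-\Phi(z-m)$ vanishes at $z_0$ and at $\pm\infty$. Its derivative has the sign of the convex function $\chi(z)=f(z)-mz+m^2/2$. If $\chi\geqslant0$ everywhere, then $E=0$. Otherwise $\chi$ is negative on an open interval and positive outside its closure. So $E$ strictly increases, then strictly decreases, then strictly increases, where the outer pieces may be absent. It is positive on the first piece and negative on the last. Hence $z_0$ lies in the middle piece, and \eqref{eq:cross} follows.

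Since $f$ is increasing, $H_\epsilon(Q\|P)=\sup_z\bigl(\Phi(z)-e^\epsilon B(z)\bigr)$. Also, $1-B(z')-e^\epsilon\Phi(-z')\leqslant H_\epsilon(P\|Q)$ for every $z'$. It suffices to find, for each $z$, some $z'$ with
\[
\Phi(z)-e^\epsilon B(z)\leqslant1-B(z')-e^\epsilon\Phi(-z').
\]
If $z\geqslant z_0$, take $z'=z$. The right side exceeds the left by $(e^\epsilon-1)(B(z)-\Phi(-z))\geqslant0$. If $z<z_0$, take $z'=m-z>z_0$. Then \eqref{eq:cross} gives $\Phi(z)=1-\Phi(z'-m)\leqslant1-B(z')$ and $B(z)\geqslant\Phi(z-m)=\Phi(-z')$. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}
We compare $t^*=(\kappa,\kappa,0,\ldots)$ with $t=(\frac{2\kappa}3,\frac{2\kappa}3,\frac{2\kappa}3,0,\ldots)$, working under $P_*$ and $P_t$. Outside an event of probability at most $\omega=6e^{-\kappa/20000}$, every $Z_i$ is within $\kappa/100$ of its conditional mean given the mask. Since $p\leqslant q$, we have $z_++\log p\leqslant\ell(z)\leqslant z_+$. So outside that event the loss differs from $\frac12\sum_i\xi_it^*_i$, respectively $\frac12\sum_i\xi_it_i$, by at most $3\kappa/100+3\log(1/p)$. For large $C$, this is at most $\kappa/24$.

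For $t^*$, the loss can then exceed $\epsilon=7\kappa/12$ only if both coordinates are kept. Hence $\delta_*(\epsilon)\leqslant p^2+\omega$. For $t$, the loss is at least $\epsilon+\kappa/24$ if two or more of the three coordinates are kept, which has probability $3p^2-2p^3\geqslant2p^2$. Hence $\delta_t(\epsilon)\geqslant(2p^2-\omega)(1-e^{-\kappa/24})$. For large $C$, we have $\omega\leqslant p^2/10$ and $e^{-\kappa/24}\leqslant1/20$, and both bounds follow. \qed

\section{Other Results}

\subsection{Streams with Correlated Noise}\label{app:stream}
Chen et al.~\cite{chen24} also combine sparsification with the matrix mechanism. Let $C$ be a nonzero lower-triangular matrix. Round $r$ releases $\sum_{s\leqslant r}C_{rs}S_s+\sigma G^{(r)}$, where $S_s$ is the masked sum of round $s$ and the $G^{(r)}$ are independent standard Gaussian vectors. Inputs may depend on earlier releases, and neighboring streams differ by one vector in one round. The following reduction is analogous to the one for the unsparsified mechanism~\cite{denisov22}.

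\begin{proposition}
The privacy curve of this mechanism equals that of $\M$ with noise level $\sigma/\max_s\|C_{\cdot s}\|_2$. In particular, Theorem~\ref{thm:main} applies to it.
\end{proposition}
\begin{proof}
Let the extra vector $x$, with mask $\xi$, occur in round $s$. The earlier releases and masks have the same law for both streams. Condition on them, which fixes $x$. The later releases are obtained from $(C_{rs}\,\xi\odot x+\sigma G^{(r)})_{r\geqslant s}$, or from $(\sigma G^{(r)})_{r\geqslant s}$, by the same post-processing: add the other clients' contributions one round at a time. A rotation in the index $r$ turns this pair into $\|C_{\cdot s}\|_2\,\xi\odot x+\sigma G$ versus $\sigma G$, together with independent noise. This gives the upper bound. Streams with a single vector, placed in a round with the largest column norm, give equality. \qed
\end{proof}

\end{document}
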